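\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Aexp}{$A_{\exp}$}

\begin{document}
\title[Optimal investment without semimartingales]{Delayed prices, inside information and optimal investment without semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
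For an insider who observes the price, solvability of the portfolio problem is known, under mild conditions, to force the semimartingale property. We ask what remains of this principle when the investor's filtration is arbitrary, as forward integration allows. Consider a market with constant coefficients, driven by a Wiener process, Poisson jumps and Poisson defaults. For any $\epsilon,\delta>0$ we construct a filtration $\GG$ that contains the market history up to a delay $\delta$ and has two properties. Merton's constant portfolio, whenever it exists, remains optimal for every constant relative risk aversion $\gamma\geq\epsilon$. Yet, along a fixed sequence of partitions, the Wiener process has zero covariation with every semimartingale of every filtration containing $\GG$. In particular it is not a finite sum of such semimartingales.

We also show what survives in the Black--Scholes market. For any filtration, a finite value for one power utility with $0<\gamma<1$ makes all square integrable predictable processes forward integrable, with a maximal inequality. If in addition the filtration is constant on each of $L$ time intervals, then, on an extension of the space, the Wiener process is a sum of $3L$ semimartingales of larger filtrations. In some examples $L$ summands are necessary.
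\end{abstract}

\maketitle

\section{Introduction: The question, the market, the main result}

Inside information can destroy the semimartingale property of a price. Forward integration lets us pose the insider's portfolio problem without assuming that property. For an investor who sees the price as it moves, the property tends to come back as a conclusion: a continuous price for which an optimal portfolio exists, or the value is finite, is a semimartingale in the investor's filtration \cite{AI,BO,LZ}. Well posed problems of this kind are thus within reach of It\^o calculus after all.

Di Nunno and Sjursen \cite{DS} work in a wider setting. Their investor chooses the fraction of wealth held in a defaultable stock on the basis of an arbitrary filtration $\GG$, which may anticipate the future and lag behind the present at the same time. Their criterion for a local maximum holds in this generality. Their discussion of whether the noises are semimartingales \cite[Section 4]{DS} assumes that the noises are $\GG$-adapted. We study the question without that assumption.

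A process that is not adapted cannot be a $\GG$-semimartingale, so the question has to be put more generously. Call $Y$ a \emph{semimartingale above $\GG$} if it is a semimartingale for some filtration containing $\GG$, possibly on an extension of the probability space. Every c\`adl\`ag process of finite variation qualifies, adapted or not. A finite sum of such processes, each with its own filtration, integrates bounded $\GG$-predictable processes in the It\^o sense. If the investor's problem is well posed, can the driving noise always be built in this way?

We show that it cannot. The noise can be orthogonal to all semimartingales above $\GG$, even when the price is seen with an arbitrarily short delay and the inside information has arbitrarily small value.

\medskip
We use the market of \cite{DS} on $[0,T]$, with constant coefficients and zero interest rate. The stock follows
\[
d^-S(t)=S(t-)\Big(\mu\,dt+\sigma\,d^-W(t)+\int_{\mathbb{R}_0}\theta(z)\tilde N(d^-t,dz)+\kappa\,dH(t)\Big).
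\]
Here $W$ is a Wiener process, $N$ is a Poisson random measure with compensator $\nu(dz)dt$, and the defaults are counted by a Poisson process $H$ of intensity $\lambda$. The three are independent and generate the filtration $\mathbb{F}=\{\mathcal F_t\}$. We assume $\sigma>0$, $\kappa>-1$, $\theta>-1$ and $\int\theta^2d\nu<\infty$. The \emph{Black--Scholes case} is $\theta=\kappa=0$. All filtrations satisfy the usual conditions.

Write $\|\cdot\|$ for the norm of $L^2[0,T]$. Let $\LL^0$ consist of the $\GG$-predictable processes $\beta$ with $\|\beta\|<\infty$ a.s., and $\LL^2$ of those with $\E\|\beta\|^2<\infty$. When the forward integral exists (see Section \ref{sec:forward}) we set
\[
I_t(\beta)=\int_0^t\beta\,d^-W,\qquad I(\beta)=I_T(\beta),\qquad \ex_v(\beta)=\exp\Big\{I(\beta)-\frac v2\|\beta\|^2\Big\}.
\]
A portfolio $\pi\in\LL^2$ is \emph{admissible} if the integrals below exist and $1+\pi\theta$ and $1+\pi\kappa$ are bounded below by a positive constant. As in \cite{DS}, the terminal wealth from the initial capital $x>0$ is
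\begin{align*}
X_\pi=x\exp\Big\{&\sigma I(\pi)+\int_0^T\Big[\mu\pi-\frac{\sigma^2\pi^2}2+\int_{\mathbb{R}_0}\big(\ln(1+\pi\theta)-\pi\theta\big)d\nu\Big]dt\\
&+\int_0^T\!\!\int_{\mathbb{R}_0}\ln(1+\pi\theta)\,\tilde N(d^-t,dz)+\int_0^T\ln(1+\pi\kappa)\,dH\Big\}.
\end{align*}
For $\gamma>0$ let $U_\gamma(y)=(y^{1-\gamma}-1)/(1-\gamma)$, with $U_1=\ln$. \emph{Merton's portfolio} $\pi_\gamma$ is the maximizer, when there is one, of
\[
\psi_\gamma(y)=\mu y-\frac{\gamma\sigma^2y^2}{2}+\int_{\mathbb{R}_0}\big(U_\gamma(1+y\theta)-y\theta\big)d\nu+\lambda U_\gamma(1+y\kappa)
\]
over the interval of admissible constants $y$. In the Black--Scholes case $\pi_\gamma=\mu/(\gamma\sigma^2)$.

Given partitions $\Pi_k$ of $[0,T]$, we write $[W,Y]^k_t$ for the sum of the products of the increments of $W$ and $Y$ over the cells of $\Pi_k$ contained in $[0,t]$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta>0$. On a suitable probability space carrying $W$, $N$ and $H$, there are a filtration $\GG$ with $\mathcal F_{(t-\delta)^+}\subset\G_t$, and deterministic partitions $\Pi_k$ with mesh tending to zero, such that the following hold.
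\begin{enumerate}
\item Every $\beta\in\LL^0$ is forward integrable with respect to $W$, and
\[
\E[\ex_1(\beta)]\leq1+\epsilon,\qquad \E[\ex_{1+\epsilon}(\beta)]\leq1 .
\]
\item If $\gamma\geq\epsilon$ and $\pi_\gamma$ exists, then $\pi_\gamma$ maximizes $\E[U_\gamma(X_\pi)]$ over all admissible $\GG$-predictable portfolios.
\item In the Black--Scholes case, for every $\pi\in\LL^0$ there is an $\mathbb F$-predictable $\pi'$ with $\|\pi'\|<\infty$ a.s. such that
\[
\E[U(X_\pi)]\leq\E\big[U\big((1+\epsilon)X_{\pi'}\big)\big]
\]
for all increasing concave $U$ for which the expectations exist.
\item For every semimartingale $Y$ above $\GG$,
\[
\sup_{t\leq T}\big|[W,Y]^k_t\big|\longrightarrow0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

Since $[W,W]^k_t\to t$, Part iv) shows that $W$ is not a finite sum of semimartingales above $\GG$ on any time interval. Nor is it a conditional expectation of such a process of class $\mathcal H^1$ (Corollary \ref{cor:nosum}). So in this model the portfolio problem has an explicit global solution, and the integrals $I(\beta)$ cannot be obtained by enlarging the filtration, changing to an equivalent measure, or splitting the noise.

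Three further results show where this phenomenon begins. The first two assume that the value in the Black--Scholes market is finite for some $U_\gamma$ with $0<\gamma<1$.
\begin{itemize}
\item For an arbitrary filtration, the forward integral then exists on all of $\LL^0$, with a maximal inequality and the usual quadratic variation (Theorem \ref{thm:integral}). Optimal portfolios exist in $\LL^2$ whenever the relative risk aversion is at least one (Corollary \ref{cor:exist}).
\item If $\GG$ is constant on each of $L$ intervals, then $W$ is a sum of $3L$ semimartingales above $\GG$, and in some examples $L$ are needed (Theorem \ref{thm:finite}).
\item Theorem \ref{thm:main} fails for $\epsilon=0$ and for $\delta=0$ (Theorem \ref{thm:rigid} and Remark \ref{rem:sharp}).
\end{itemize}
The filtration of Theorem \ref{thm:main} is built for the purpose. It uses auxiliary randomness and a dense set of announcement dates, and we do not offer it as a description of an actual market.

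\medskip
For adapted prices, the passage from viability to the semimartingale property goes back to Delbaen and Schachermayer \cite[Theorem 7.2]{DSch}. Kardaras and Platen \cite{KP} proved it for nonnegative prices under a very weak hypothesis, and \cite{DMOP} treats insiders in L\'evy markets. Larsen and \v Zitkovi\'c \cite{LZ} give an adapted counterexample in which large jumps severely restrict the portfolios. Coviello, Di Girolami and Russo \cite{CDR} accommodate non-semimartingales by restricting the class of strategies. In Theorem \ref{thm:main} the Black--Scholes investor may use all of $\LL^0$.

For prices that are not adapted, the closest example we know is that of Kabanov and Stricker \cite{KS}. Their process is not a semimartingale in any filtration, but it is a martingale plus an anticipating process of finite variation, hence a sum of two semimartingales above $\GG$. Deflators and martingale measures under limited information are studied by Kardaras \cite{Kar} and by Cuchiero, Klein and Teichmann \cite{CKT}. The latter point out that their setting lacks a theory of stochastic integration \cite[Remark 3.6]{CKT}. Theorem \ref{thm:integral} provides one for Wiener noise under the finite value assumption.

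Our construction borrows two ideas from coding theory: hiding a message with a dummy index, as in Wyner's wiretap codes \cite{Wy}, and locking it with a key that need only be known approximately, as in fuzzy commitment \cite{JW}. The upper bound $3L$ rests on the theorem of Hua, Song and Tudose \cite{HST} on sums of three Gaussian vectors. This in turn uses the subgaussian comparison theorem of Talagrand \cite{Tal}, as strengthened by Liu \cite{Liu} and van Handel \cite{vH}.

Section \ref{sec:forward} develops the integral. Section \ref{sec:construction} constructs the filtration and solves the portfolio problem. Section \ref{sec:semi} deals with the semimartingale property.

\section{Mathematical framework: Forward integrals under finite utility}\label{sec:forward}

In this section $\GG$ is arbitrary. A process is \emph{elementary} if it has the form $\beta=\sum_i\beta_i\ind_{(t_i,t_{i+1}]}$, with finitely many deterministic times and bounded $\G_{t_i}$-measurable $\beta_i$. Its integral against any continuous process is a finite sum. Elementary processes are dense in $\LL^2$, and in $\LL^0$ for convergence of $\|\cdot\|$ in probability.

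Put $W(t)=W(T)$ for $t>T$, and
\[
W^h(t)=\int_0^t\frac{W(s+h)-W(s)}{h}\,ds .
\]
Following Russo and Vallois \cite{RV}, the forward integral $I_t(\beta)$ is the limit of $\int_0^t\beta\,dW^h$ as $h\downarrow0$, uniformly in $t$ in probability. In \cite{DS} the uniform convergence is required in $L^1(\Prob)$. We obtain this stronger form for all $\beta\in\LL^2$. Define
\[
\Phi(v)=\sup\big\{\E[\ex_v(\beta)]:\beta\text{ elementary}\big\}.
\]

\smallskip
\noindent\textbf{Assumption \Aexp.} $\Phi(v)<\infty$ for some $v>0$.

\smallskip
In the Black--Scholes case, with $p=1-\gamma\in(0,1)$ and $\beta=p\sigma\pi$, we have
\[
X_\pi^p=x^p\,\ex_{1/p}(\beta)\exp\Big\{\frac\mu\sigma\int_0^T\beta\,dt\Big\}.
\]
The last exponent is bounded in absolute value by $\|\beta\|^2$ plus a constant. Hence \Aexp\ holds if and only if the supremum of $\E[U_\gamma(X_\pi)]$ over elementary $\pi$ is finite for some $\gamma\in(0,1)$.

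The usual proofs of maximal inequalities stop the integral when it becomes large. Our investor cannot see the integral, so we stop with the clock $\int\beta^2dt$ instead.

\begin{lemma}\label{lem:max}
Let $Z$ be a continuous process such that $\E\exp\{\int_0^T\beta\,dZ-\frac v2\|\beta\|^2\}\leq K$ for all elementary $\beta$. Put $Z^*(\beta)=\sup_t|\int_0^t\beta\,dZ|$. There is $C=C(K,v)$ such that, for all elementary $\beta$ and $a>0$,
\begin{equation}\label{eq:max}
\E\big[Z^*(\beta)^4;\ \|\beta\|\leq a\big]\leq Ca^4,\qquad \E[Z^*(\beta)]\leq C\big(\E\|\beta\|^2\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_u=\inf\{t:\int_0^t\beta^2ds\geq u\}\wedge T$ and $Y_u=\int_0^{\tau_u}\beta\,dZ$. The process $Y$ is continuous, because the integral is constant wherever the clock is. If the stopping times $\tau_u\leq\tau_{u'}$ are rounded up to a finite grid, then $y\beta\ind_{(\tau_u,\tau_{u'}]}$ is elementary. Refining the grid and using Fatou's lemma, we get
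\[
\E\big[e^{y(Y_{u'}-Y_u)}\big]\leq Ke^{vy^2(u'-u)/2},\qquad y\in\mathbb R .
\]
Thus $\E|Y_{u'}-Y_u|^4\leq C(u'-u)^2$. Chaining along the dyadic partitions of $[0,a^2]$ gives
\[
\Big\|\sup_{u\leq a^2}|Y_u|\Big\|_{L^4(\Prob)}\leq\sum_{l\geq0}\big(2^l\,Ca^44^{-l}\big)^{1/4}\leq C'a .
\]
On $\{\|\beta\|\leq a\}$ this supremum equals $Z^*(\beta)$, which proves the first bound.

For the second, take $a^2=\E\|\beta\|^2$. By the first bound and the inequalities of H\"older and Chebyshev, the event $\{2^{l-1}a<\|\beta\|\leq2^la\}$ contributes at most $C2^la\,4^{-3(l-1)/4}$ to $\E[Z^*(\beta)]$. These terms are summable over $l\geq1$, and $\{\|\beta\|\leq a\}$ contributes at most $Ca$.
\end{proof}

\begin{theorem}\label{thm:integral}
Suppose \Aexp\ holds.
\begin{enumerate}
\item Every $\beta\in\LL^0$ is forward integrable, and $t\mapsto I_t(\beta)$ is continuous. If $\|\beta^n-\beta\|\to0$ in probability, then $I_t(\beta^n)\to I_t(\beta)$ uniformly in $t$ in probability. Moreover $\E[\ex_v(\beta)]\leq\Phi(v)$ for all $v$.
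\item For $\beta\in\LL^2$ the forward integral converges uniformly in $t$ in $L^1(\Prob)$, and
\[
\E\Big[\sup_t|I_t(\beta)|\Big]\leq C\big(\E\|\beta\|^2\big)^{1/2}.
\]
There is $\alpha\in\LL^2$ such that $\E[I(\beta)]=\E\int_0^T\alpha\beta\,dt$ for all $\beta\in\LL^2$.
\item For $\beta\in\LL^0$ the process $Y(t)=I_t(\beta)$ has quadratic variation $\int_0^t\beta^2ds$ in the sense of \cite{RV}. For $f\in C^2(\mathbb R)$,
\[
f(Y(t))=f(0)+\int_0^tf'(Y)\,d^-Y+\frac12\int_0^tf''(Y)\beta^2ds .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Parts i) and ii).} For elementary $\beta$,
\[
\int_0^T\beta\,dW^h=\frac1h\int_0^hI\big(\beta(\cdot-r)\big)\,dr .
\]
The delayed process $\beta(\cdot-r)$, taken to be zero on $[0,r]$, is elementary and has norm at most $\|\beta\|$. By Jensen's inequality, Lemma \ref{lem:max} applies to $W$ and to every $W^h$ with one constant $C$.

By \eqref{eq:max}, the elementary integral against $W$ has a unique continuous extension to $\LL^0$, with continuous paths, and this extension is bounded from $\LL^2$ to $L^1(\Prob;C[0,T])$. By Fatou's lemma, \eqref{eq:max} (with $\|\beta\|<a$) and the bound by $\Phi(v)$ pass to the extension. Likewise \eqref{eq:max} passes to the pathwise integrals against $W^h$, uniformly in $h$.

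For elementary $\beta$ the integrals against $W^h$ converge in $L^1(\Prob;C[0,T])$ to the integral against $W$, because $W^h\to W$ in that space. Density and the uniform bounds give convergence in probability for $\beta\in\LL^0$, and in $L^1$ for $\beta\in\LL^2$. So the extension is the forward integral. The process $\alpha$ comes from the Riesz representation theorem.

\medskip\noindent\textbf{Part iii).} The sum of the squared increments of $Y$ over finitely many disjoint deterministic intervals is the average of $I(\varsigma\beta)^2$, where $\varsigma$ runs over the functions equal to $\pm1$ on each interval and to zero elsewhere. By \eqref{eq:max}, its expectation on $\{\|\beta\|<a\}$ is at most $Ca^2$. Averaging over the translates of a grid of mesh $h$ gives the same bound for
\[
V_h(\beta)=\frac1h\int_0^t\big(Y(s+h)-Y(s)\big)^2ds .
\]
Now $V_h^{1/2}$ is a seminorm in $\beta$, and $V_h(\beta)\to\int_0^t\beta^2ds$ in probability when $\beta$ is elementary. By density this holds on $\LL^0$. The last formula is the It\^o formula for continuous processes of finite quadratic variation \cite{RV}.
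\end{proof}

The integrand $f'(Y)$ need not be $\GG$-adapted, and we do not claim that $d^-Y$ can be replaced by $\beta\,d^-W$ in Part iii).

\begin{corollary}\label{cor:exist}
In the Black--Scholes case, suppose that \Aexp\ holds, that $U$ is strictly increasing, and that $y\mapsto U(e^y)$ is concave. Then $\E[U(X_\pi)]$ has a unique maximizer in $\LL^2$. For $U=\ln$ it is $(\mu+\sigma\alpha)/\sigma^2$.
\end{corollary}

\begin{proof}
The map $\pi\mapsto\ln X_\pi$ is continuous from $\LL^2$ to $L^1(\Prob)$ and concave. At the midpoint of $\pi$ and $\pi'$ the concavity gap is $\sigma^2\|\pi-\pi'\|^2/8$. Also $U(e^y)\leq c_1+c_2y$ with $c_2>0$. Hence $\pi\mapsto\E[U(X_\pi)]\in[-\infty,\infty)$ is concave, strictly so where it is finite, and upper semicontinuous by Fatou's lemma. It is finite at zero. It tends to $-\infty$ as $\E\|\pi\|^2\to\infty$, since
\[
\E[\ln X_\pi]=\ln x+\E\int_0^T\Big((\mu+\sigma\alpha)\pi-\frac{\sigma^2\pi^2}2\Big)dt .
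\]
Weak compactness gives the maximizer, and the same formula settles the logarithmic case.
\end{proof}

The hypothesis on the corollary's $U$ says that the relative risk aversion is at least one. The next example, a variant of \cite[Example 2.3]{DS}, shows that optimality for such utilities cannot replace \Aexp\ in Theorem \ref{thm:integral}.

\begin{example}
Take the Black--Scholes case with $\mu=0$. Let $\varsigma$ be a symmetric random sign independent of $W$, and let $\G_t=\sigma(\varsigma W(s),\,s\leq T)$ for all $t$. Changing the signs of both $\varsigma$ and $W$ shows that $\E[I(\pi)]=0$ for elementary $\pi$. By Jensen's inequality, $\pi=0$ is optimal among elementary portfolios for every $\gamma\geq1$. Now let $\beta^n$ equal $n^{-1/4}$ times the sign of the increment of $\varsigma W$ on each of $n$ equal cells. Then $\beta^n\to0$ uniformly, while $|I(\beta^n)|\to\infty$ in probability.
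\end{example}

\section{Optimization problem: Information of arbitrarily small value}\label{sec:construction}

The investor will receive countably many bulletins. Each is a large table of vectors. One entry approximates the fine increments of $W$ over an interval that has just ended, and the others are decoys. The row of the true entry is a message that describes coarser increments of $W$, future ones included. The table alone is independent of the message. But any vector that is slightly correlated with the recent increments identifies the row, up to a short list.

\subsection{The construction on one period}
Let $T=1$ and $\epsilon>0$. Fix integers $r_j\geq2$ such that the numbers $q_j=r_j/(r_j-1)$ satisfy $\prod_jq_j\leq1+\epsilon$. Fix also any sequence of positive integers $L_k$. We assume that the probability space carries a sequence of auxiliary uniform variables, independent of each other and of $(W,N,H)$.

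The construction has \emph{stages} $j=1,2,\dots$, grouped into consecutive \emph{rounds}. Round $k$ has $L_k$ stages. They are assigned the intervals $D_j$ of the form $((l-1)/L_k,\,l/L_k]$ in the order $l=L_k,\dots,1$. Thus a round moves \emph{backwards} in time. Let $d_j$ be the right endpoint of $D_j$.

Stage $j$ uses a grid of mesh $1/g_j$. We set $g_0=L_1$ and take $g_j>g_{j-1}$ to be a multiple of $g_{j-1}$ and of the number $L_k$ belonging to stage $j+1$. So the endpoints of $D_1,\dots,D_j$ lie on the grid of mesh $1/g_{j-1}$. The size of $g_j$ is fixed below.

Let $E_j\subset L^2[0,1]$ consist of the functions that vanish outside $D_j$, are constant on the cells of mesh $1/g_j$, and have integral zero over each cell of mesh $1/g_{j-1}$. Its dimension is $n_j=(g_j-g_{j-1})|D_j|$. The spaces $E_j$ are orthogonal to each other and to the constants. Define the standard Gaussian vector $\zeta_j\in E_j$ by $\ip f{\zeta_j}=I(f)$, $f\in E_j$. Choose a measurable rounding map $\rho_j:E_j\to E_j$ with finite range such that
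\[
\rho_j(z)=0\ \text{ if }\|z\|^2>n_j+n_j^{2/3},\qquad \|\rho_j(z)-z\|\leq1\ \text{ otherwise.}
\]

Suppose the bulletins $B_1,\dots,B_{j-1}$, each with finite range, have been defined. The \emph{message} of stage $j$ is
\[
\xi_j=\big(B_1,\dots,B_{j-1},\rho_1(\zeta_1),\dots,\rho_{j-1}(\zeta_{j-1})\big).
\]
Let $\mathcal S_j$ be the finite set of its values of positive probability, and $M_j=\#\mathcal S_j$. The law of $\xi_j$ does not depend on $g_j$. Put $m_j=\lceil\exp(3n_j^{2/3})\rceil$.

Using fresh auxiliary variables, choose $\iota_j$ uniformly in $\{1,\dots,m_j\}$ and independent uniform unit vectors $u(s,i)\in E_j$, for $s\in\mathcal S_j$ and $i\leq m_j$. Define the table $A_j$ and the \emph{bulletin} $B_j$ by
\[
A_j(s,i)=\begin{cases}\zeta_j&\text{if }(s,i)=(\xi_j,\iota_j),\\ \|\zeta_j\|\,u(s,i)&\text{otherwise,}\end{cases}\qquad B_j(s,i)=\rho_j\big(A_j(s,i)\big).
\]
All entries of $A_j$ have the same norm. So if $\|\zeta_j\|^2>n_j+n_j^{2/3}$, the bulletin is blank: $B_j=0$. The \emph{one period filtration} is the usual augmentation of $\sigma(B_j:d_j\leq t)$.

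\begin{lemma}\label{lem:indep}
Let $\mathcal O_j$ be generated by the variables $I(f)$, $f\perp E_j$, and by the auxiliary variables of the stages before $j$. Then $\xi_j$ is $\mathcal O_j$-measurable, and $\mathcal O_j$, $\iota_j$, $A_j$ are independent. The table has the law of $(O(s,i)\zeta_j)_{s,i}$, where the $O(s,i)$ are independent Haar distributed orthogonal maps of $E_j$, independent of $\zeta_j$.
\end{lemma}

\begin{proof}
The first claim holds because $E_i\perp E_j$ for $i<j$. The norm and the direction of $\zeta_j$ are independent of each other and of $(\mathcal O_j,\iota_j)$, and the direction is uniform. So, given $(\mathcal O_j,\iota_j)$, the table consists of independent uniform directions multiplied by $\|\zeta_j\|$, wherever the true entry stands.
\end{proof}

It remains to choose $g_j$. We drop the index $j$ from $n,m,M,q,r$. Let $p_*$ be the smallest probability of a value in $\mathcal S_j$, and choose $R>0$ with
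\begin{equation}\label{eq:R}
e^{-(q-1)R/2}\leq p_*/r .
\end{equation}
Let $\Gamma=\sum_{1\leq l<l'\leq r}\ip{u_{i_l}}{u_{i_{l'}}}$, where $u_1,\dots,u_m$ are uniform unit vectors of $E_j$, the indices $i_1,\dots,i_r$ are uniform in $\{1,\dots,m\}$, and all are independent.

For a process $Y$, let $\Delta_jY$ be the vector of its increments over the cells of mesh $1/g_j$ in $D_j$. We embed $E_j$ isometrically in the Euclidean space of such vectors, by dividing the values of a step function by $\sqrt{g_j}$. Then $\zeta_j$ is the orthogonal projection of $\sqrt{g_j}\,\Delta_jW$ on $E_j$. Put
\[
\phi_j=g_j^{-1/2}\rho_j(\zeta_j),\qquad \eta=2^{-k}/L_k,
\]
where $k$ is the round of stage $j$. We take $g_j$ so large that the following hold.
\begin{itemize}
\item[(C1)] $20Mn^{-1/3}\leq q-1$.
\item[(C2)] $\E[e^{R\Gamma}]\leq1+R/2$.
\item[(C3)] With probability at least $1-\eta$, we have $\|\Delta_jW-\phi_j\|\leq\eta$, $\|\phi_j\|\leq2$ and $\|\phi_j\|_\infty\leq\eta^5$; all entries of $B_j$ are nonzero; and the cosine of the angle between the entries in any two positions lies in $[-\eta^2/2,\eta^2/2]$.
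\end{itemize}

This is possible, since $M,q,r,R,\eta$ stay fixed as $g_j\to\infty$. Condition (C1) is clear. For (C2), $|\Gamma|\leq r^2$ and $\E|\Gamma|\leq r^2(m^{-1}+n^{-1/2})\to0$.

For (C3), Chebyshev's inequality gives $\Prob(|\,\|\zeta_j\|^2-n|>n^{2/3})\to0$, and
\[
\E\|\Delta_jW-g_j^{-1/2}\zeta_j\|^2\leq g_{j-1}/g_j\to0 .
\]
So $\|\Delta_jW-\phi_j\|\to0$ in probability. Also $\|\Delta_jW\|^2\to|D_j|\leq1$ and $\|\Delta_jW\|_\infty\to0$. Two independent uniform unit vectors satisfy $\Prob(|\ip u{u'}|>y)\leq2e^{-ny^2/2}$. There are fewer than $(Mm)^2=e^{o(n)}$ pairs of entries, so the largest cosine in $A_j$ tends to zero in probability. With probability tending to one, rounding changes each direction by $O(n^{-1/2})$. This proves (C3).

\subsection{The exponential bounds}
A \emph{strategy of order $j$} is a map $\beta$ from the product of the ranges of $B_1,\dots,B_j$ to $L^2[0,1]$ such that, for each $t$, $\beta\ind_{[0,t]}$ depends only on the coordinates $i$ with $d_i<t$. We evaluate it at the actual bulletins. As it takes finitely many values, $I(\beta)$ is defined by substitution in the Wiener integral. Let $\Phi_j(v)$ be the supremum of $\E[\ex_v(\beta)]$ over these strategies. Strategies of order zero are deterministic, so $\Phi_0(1)=1$.

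\begin{lemma}\label{lem:step}
For every $j\geq1$ the following hold.
\begin{enumerate}
\item $\Phi_j(1)\leq q_j\Phi_{j-1}(1)$.
\item If $v\geq1$ and $\Phi_{j-1}(v)\leq1$, then $\Phi_j(q_jv)\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ have order $j$, and let $b$ be its projection on $E_j$. Since $D_j\subset[0,d_j]$, the vector $b$ depends only on
\[
B^-=(B_i:\ i<j,\ d_i<d_j).
\]
In particular it is a function of the message, and we write $b=b_s$ on $\{\xi_j=s\}$. Let $\beta^a$ denote $\beta-b$ with the last bulletin frozen at the value $a$.

The projection on $E_j$ acts separately on each cell of mesh $1/g_{j-1}$, and none of $d_1,\dots,d_j$ is interior to such a cell. Hence $\beta^a$ is a strategy of order $j-1$, and its restriction to $[0,d_j]$ does not depend on $a$. Its values are orthogonal to $E_j$, so $\ex_v(\beta^a)$ is $\mathcal O_j$-measurable.

For $f\in E_j$ and $s\in\mathcal S_j$ put
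\[
w_f(s)=\frac1m\sum_{i=1}^m\exp\Big\{\ip f{A_j(s,i)}-\frac12\|f\|^2\Big\}.
\]
Each entry of $A_j$ is standard Gaussian, so $\E[w_f(s)]=1$. We have $\zeta_j=A_j(\xi_j,\iota_j)$. Averaging over $\iota_j$ by Lemma \ref{lem:indep} gives
\begin{equation}\label{eq:split}
\E[\ex_v(\beta)]=\E\Big[\ex_v(\beta^{B_j})\,e^{-(v-1)\|b\|^2/2}\,w_b(\xi_j)\Big].
\end{equation}

\medskip\noindent\textbf{Part i).} Define probabilities on the range of $B_j$ by $Q_{f,s}(a)=\E[w_f(s);B_j=a]$. We claim that for all $f\in E_j$ and $s,s'\in\mathcal S_j$,
\begin{equation}\label{eq:TV}
\sum_a|Q_{f,s}(a)-Q_{f,s'}(a)|\leq20n^{-1/3}.
\end{equation}
Let $y=\|f\|^2$. Suppose first that $y\leq2n^{2/3}$. Given $\|\zeta_j\|$, the entries of the table are independent and identically distributed. Hence
\[
\E\big(w_f(s)-w_f(s')\big)^2\leq 2e^y/m\leq2e^{-n^{2/3}}\leq 2n^{-2/3},
\]
which gives \eqref{eq:TV}. Suppose next that $y>2n^{2/3}$. By the Gaussian shift formula and Chebyshev's inequality,
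\[
1-Q_{f,s}(0)\leq\Prob\big(\|\zeta_j+f\|^2\leq n+n^{2/3}\big)\leq\frac{2n+4y}{(y/2)^2}\leq10n^{-1/3}.
\]
The same holds for $s'$, and \eqref{eq:TV} follows again.

By \eqref{eq:split} and independence,
\[
\E[\ex_1(\beta)]=\E\sum_a\ex_1(\beta^a)\,Q_{b,\xi_j}(a).
\]
Fix $s_0\in\mathcal S_j$ and replace $Q_{b,\xi_j}$ by $Q_{b,s_0}$. By \eqref{eq:TV} and (C1), the error is at most
\[
\sum_s\sum_a\E[\ex_1(\beta^a)]\,|Q_{b_s,s}(a)-Q_{b_s,s_0}(a)|\leq(q-1)\Phi_{j-1}(1).
\]
The new expression describes an investor who simulates the last bulletin. Indeed, for each value of $B^-$, draw an element with the law $Q_{b,s_0}$, independently of everything else. This gives a random function $a(\cdot)$. For each realization of it, $\beta^{a(B^-)}$ is a strategy of order $j-1$, because $B^-$ is known at time $d_j$ and $\beta^a$ does not depend on $a$ up to that time. So the new expression is an average of numbers not exceeding $\Phi_{j-1}(1)$. This proves Part i).

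\medskip\noindent\textbf{Part ii).} For each $a$ we have $\ex_{qv}(\beta^a)^q=\ex_v(q\beta^a)$, whose expectation is at most one. Apply H\"older's inequality in \eqref{eq:split}, conditionally on $A_j$ and with exponents $q$ and $r$. Since $qv\geq q$, we obtain
\begin{equation}\label{eq:holder}
\E[\ex_{qv}(\beta)]\leq\E\Big[\Big(\sum_sp_sZ_s^r\Big)^{1/r}\Big],\qquad Z_s=e^{-(q-1)y_s/2}w_{b_s}(s),
\end{equation}
where $p_s=\Prob(\xi_j=s)$ and $y_s=\|b_s\|^2$.

Represent the table by Haar rotations as in Lemma \ref{lem:indep}, expand the $r$-th power, and integrate over $\zeta_j$ first. This gives $\E[w_{b_s}(s)^r]=\E[e^{y_s\Gamma}]$. If $y_s\leq R$, then (C2) and convexity bound this by $1+y_s/2$. As $r(q-1)=q>1$, it follows that $\E[Z_s^r]\leq1$. If $y_s>R$, then $\E[Z_s]\leq p_s/r$ by \eqref{eq:R}.

Let $P$ be the sum of the $p_s$ with $y_s>R$. By subadditivity and concavity of the $r$-th root, the right side of \eqref{eq:holder} is at most
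\[
\Big(\sum_{y_s\leq R}p_s\E[Z_s^r]\Big)^{1/r}+\sum_{y_s>R}\E[Z_s]\leq(1-P)^{1/r}+\frac Pr\leq1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:period}
For the one period filtration, $\Phi(1)\leq1+\epsilon$ and $\Phi(1+\epsilon)\leq1$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:step} gives these bounds for strategies of every finite order. Let $\beta$ be elementary, and delay it by $h>0$. The coefficient now used after time $t_i+h$ is a.s. a function of the bulletins with $d_j<t_i+h$. By martingale convergence it is an a.s. limit of functions of finitely many of them. Apply Fatou's lemma, first along these approximations and then as $h\downarrow0$.
\end{proof}

\subsection{The filtration and the optimal portfolios}
Divide $[0,T]$ into $l_0$ equal periods $(T_l,T_{l+1}]$ of length at most $\delta$. On each of them perform the construction for the rescaled increments of $W$. Use $L_k=k$, separate auxiliary variables, and a parameter $\epsilon'$ with $(1+\epsilon')^{l_0}\leq1+\epsilon$.

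Let $\mathcal R_l$ be generated by $\mathcal F_{T_l}$ and the auxiliary variables of the periods before $T_l$. At a time $t\in[T_l,T_{l+1})$ the investor knows $\mathcal R_l$ and the bulletins of the current period released by time $t$. At time $T$ the investor knows $\mathcal R_{l_0}$. Let $\GG$ be the usual augmentation of this filtration. Then $\mathcal F_{(t-\delta)^+}\subset\G_t$. Let $\Pi_k$ consist of the cells used in round $k$ of all periods.

\begin{proof}[Proof of Theorem \ref{thm:main}, Parts i)--iii)]
\textbf{Part i).} The increments and the auxiliary variables of a period are independent of $\mathcal R_l$. So the bounds of Lemma \ref{lem:period}, with $\epsilon'$ in place of $\epsilon$, hold on each period conditionally on $\mathcal R_l$. Successive conditioning gives $\Phi(1)\leq1+\epsilon$ and $\Phi(1+\epsilon)\leq1$. Theorem \ref{thm:integral} now gives Part i).

We record three consequences. First, Jensen's inequality applied to $\ex_{1+\epsilon}(y\beta)$, with $y\to0$ from both sides, shows that $\E[I(\beta)]=0$ for $\beta\in\LL^2$.

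Second, for a constant $c$ let $d\Prob^c=\ex_1(c)\,d\Prob$, and let $I^c$ denote the integral against $W^{(c)}(t)=W(t)-ct$. The bulletins do not change when $W$ is replaced by $W^{(c)}$, because each $E_j$ is orthogonal to the constants. So all the above holds for $W^{(c)}$ under $\Prob^c$.

Third, a direct computation gives
\begin{equation}\label{eq:tilt}
\ex_1(\beta)=\ex_1(c)\exp\Big\{I^c(\beta-c)-\frac12\|\beta-c\|^2\Big\},
\end{equation}
and therefore
\begin{equation}\label{eq:shifted}
\E\Big[\ex_1(\beta)\,e^{-\epsilon\|\beta-c\|^2/2}\Big]\leq1,\qquad\beta\in\LL^0 .
\end{equation}
These statements also hold on each period, conditionally on $\mathcal R_l$.

\medskip\noindent\textbf{Part ii).} Wealth is the product of its growth factors over the periods. The bounds below are deterministic and apply to each factor conditionally on $\mathcal R_l$. We may thus assume that there is one period.

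Then $\pi$ is a function of the bulletins, so it has the same law under $\Prob$ and $\Prob^c$. Moreover $(W,\pi)$ is independent of $(N,H)$. Conditionally on $(W,\pi)$, the jump integrals are ordinary Poisson integrals of deterministic functions. The function $\psi_\gamma(y)+\gamma\sigma^2y^2/2$ is concave, and hence
\begin{equation}\label{eq:strong}
\psi_\gamma(y)\leq\psi_\gamma(\pi_\gamma)-\frac{\gamma\sigma^2}2(y-\pi_\gamma)^2
\end{equation}
for all admissible constants $y$. For $\gamma=1$ we have $\E[\ln X_\pi]=\ln x+\E\int_0^T\psi_1(\pi)dt$, and the claim follows.

Let $p=1-\gamma\neq0$, $\beta=p\sigma\pi$ and $c=p\sigma\pi_\gamma$. The exponential formula for Poisson integrals gives
\[
\E[X_\pi^p]=x^p\,\E\Big[\ex_1(\beta)\exp\Big\{p\int_0^T\psi_\gamma(\pi)dt\Big\}\Big].
\]
For $\pi=\pi_\gamma$ this equals $x^pe^{pT\psi_\gamma(\pi_\gamma)}$. If $p>0$, then $\gamma/p\geq\epsilon$, and \eqref{eq:strong} and \eqref{eq:shifted} yield
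\[
\E[X_\pi^p]\leq\E[X_{\pi_\gamma}^p]\;\E\Big[\ex_1(\beta)e^{-\frac\gamma{2p}\|\beta-c\|^2}\Big]\leq\E[X_{\pi_\gamma}^p].
\]
If $p<0$, then $\gamma/|p|\geq1$. By \eqref{eq:strong}, \eqref{eq:tilt} and Jensen's inequality,
\[
\E[X_\pi^p]\geq\E[X_{\pi_\gamma}^p]\;\E\Big[\ex_1(\beta)e^{\frac12\|\beta-c\|^2}\Big]=\E[X_{\pi_\gamma}^p]\;\E_{\Prob^c}\big[e^{I^c(\beta-c)}\big]\geq\E[X_{\pi_\gamma}^p].
\]
In both cases $\E[U_\gamma(X_\pi)]\leq\E[U_\gamma(X_{\pi_\gamma})]$.

\medskip\noindent\textbf{Part iii).} Take $c=-\mu/\sigma$. Then $X_\pi=x\exp\{I^c(\sigma\pi)-\frac12\|\sigma\pi\|^2\}$, so $\E_{\Prob^c}[X_\pi]\leq(1+\epsilon)x$. The strictly positive variable $X'=\E[X_\pi\,|\,W]$ has the same $\Prob^c$-expectation, because $d\Prob^c/d\Prob$ is a function of $W$. By Brownian martingale representation, $X'=(\E_{\Prob^c}[X']/x)X_{\pi'}$ for some $\mathbb F$-predictable $\pi'$ with $\|\pi'\|<\infty$. The conditional Jensen inequality completes the proof.
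\end{proof}

\section{On the Wiener process and the semimartingales above $\GG$}\label{sec:semi}

Suppose that a semimartingale is correlated with $W$ on one interval of a round. Then its filtration can decode the bulletin of that interval, and so it knows the increments of $W$ on the later intervals of the round in advance. A semimartingale cannot be correlated with small increments that are known in advance. The following lemma makes this precise.

\begin{lemma}\label{lem:decode}
Consider the one period construction, with any sequence $L_k$. Let $Y$ be a semimartingale above the one period filtration, and put $c_j(Y)=\ip{\Delta_jW}{\Delta_jY}$. With $j$ running over round $k$,
\[
\sum_j|c_j(Y)|-\max_j|c_j(Y)|\longrightarrow0\quad\text{in probability as }k\to\infty .
\]
\end{lemma}

\begin{proof}
Let $Y$ be a semimartingale for the filtration $\mathbb K=\{\mathcal K_t\}$. The sums $V_k=\sum_j\|\Delta_jY\|^2$ are bounded in probability. We may assume $Y(0)=0$. There is $\mathbb Q\sim\Prob$ under which $Y$ is of class $\mathcal H^1$ \cite[Theorem VII.58]{DM}. Thus, for some constant $C$,
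\begin{equation}\label{eq:H1}
\E_{\mathbb Q}\Big|\int_0^1\beta\,dY\Big|\leq C\sup_{t,\omega}|\beta|\quad\text{for all $\mathbb K$-elementary }\beta .
\end{equation}
Fix a round $k$, with $\eta=2^{-k}/L_k$. Let $\Omega_k$ be the event that the properties in (C3) hold at all its stages. Then $\Prob(\Omega_k)\geq1-2^{-k}$.

\emph{The lists.} Let $\Lambda_j$ be the set of $s\in\mathcal S_j$ such that, for some $i$,
\[
|\ip{B_j(s,i)}{\Delta_jY}|>\eta\,\|B_j(s,i)\|\,\|\Delta_jY\| .
\]
This random set is $\mathcal K_{d_j}$-measurable. On $\Omega_k$ it has fewer than $2\eta^{-2}$ elements. To see this, let $\ell=\#\Lambda_j\geq1$ and choose one such entry in each row of $\Lambda_j$. Normalize these entries and change their signs to get unit vectors $e_1,\dots,e_\ell$ with $\ip{e_l}{\Delta_jY}>\eta\|\Delta_jY\|$. Then
\[
\ell^2\eta^2<\|e_1+\dots+e_\ell\|^2\leq\ell+\ell^2\eta^2/2 ,
\]
so $\ell<2\eta^{-2}$. We can therefore choose $\mathcal K_{d_j}$-measurable variables $s_{j,l}\in\mathcal S_j$, $1\leq l\leq2\eta^{-2}$, which on $\Omega_k$ include all elements of $\Lambda_j$.

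\emph{The forecasts.} Each $s\in\mathcal S_j$ specifies a value $\phi_i(s)$ of $\phi_i$ for every $i<j$. For $i<j$ in round $k$, set
\[
\Theta_{j,l,i}=\ip{\phi_i(s_{j,l})}{\Delta_iY}\,\ind_{\{\|\phi_i(s_{j,l})\|_\infty\leq\eta^5\}}.
\]
The round moves backwards, so $D_i\subset(d_j,1]$. Hence $\Theta_{j,l,i}$ is the integral against $Y$ of a $\mathbb K$-elementary process bounded by $\eta^5$. There are at most $2L_k^2\eta^{-2}\leq2\eta^{-4}$ triples $(j,l,i)$. By \eqref{eq:H1}, the sum $\Theta_k$ of all $|\Theta_{j,l,i}|$ satisfies $\E_{\mathbb Q}[\Theta_k]\leq2C\eta$. So $\Theta_k\to0$ in probability.

\emph{Conclusion.} We argue pathwise on $\Omega_k$. Let $j^*$ be the largest stage $j$ of the round with $\xi_j\in\Lambda_j$. If there is none, take $j^*$ smaller than all stages of the round.

If $j>j^*$, then $\xi_j\notin\Lambda_j$. As $\phi_j$ is a multiple of the entry $B_j(\xi_j,\iota_j)$, we get $|\ip{\phi_j}{\Delta_jY}|\leq2\eta V_k^{1/2}$. If $i<j^*$, then $\ip{\phi_i}{\Delta_iY}=\Theta_{j^*,l,i}$, where $l$ is such that $s_{j^*,l}=\xi_{j^*}$. Finally, $|c_j(Y)-\ip{\phi_j}{\Delta_jY}|\leq\eta V_k^{1/2}$ for every $j$. Adding up,
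\[
\sum_{j\neq j^*}|c_j(Y)|\leq3\cdot2^{-k}V_k^{1/2}+\Theta_k\quad\text{on }\Omega_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part iv)]
There are finitely many periods, and on each of them $\GG$ contains the one period filtration. So it suffices to consider one period, rescaled to $[0,1]$. The sum $[W,Y]^k_t$ consists of some of the terms $c_j(Y)$ and of part of at most one more. By the Cauchy--Schwarz inequality,
\[
\sup_t\big|[W,Y]^k_t\big|\leq\Big(\sum_j|c_j(Y)|-\max_j|c_j(Y)|\Big)+2V_k^{1/2}\max_j\|\Delta_jW\| .
\]
The first term tends to zero by Lemma \ref{lem:decode}. So does the second, because $L_k=k$ gives $\E\sum_j\|\Delta_jW\|^4\leq3/k$.
\end{proof}

\begin{corollary}\label{cor:nosum}
Let $\GG$ be as in Theorem \ref{thm:main}, and let $0\leq s<t\leq T$. Neither of the following representations holds on $[s,t]$, under $\Prob$ or under any equivalent measure.
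\begin{enumerate}
\item $W$ is a finite linear combination, with arbitrary random coefficients, of semimartingales above $\GG$.
\item $W(u)=\E[Y(u)\,|\,\mathcal B]$ for all $u\in[s,t]$, where $\mathcal B\supset\sigma(W)$ and $Y$ is a semimartingale above $\GG$ of class $\mathcal H^1$ in its filtration.
\end{enumerate}
\end{corollary}

\begin{proof}
Semimartingales and convergence in probability are unaffected by equivalent changes of measure. Let $Z_k(Y)$ be the sum of the products of the increments of $W$ and $Y$ over the cells of $\Pi_k$ contained in $[s,t]$. Then $Z_k(W)\to t-s$, while $Z_k(Y)\to0$ for every semimartingale $Y$ above $\GG$. By linearity, this excludes i).

In case ii), consider the events $F_k=\{Z_k(W)\leq2T\}\in\mathcal B$, whose probabilities tend to one. We have
\[
\E[Z_k(W);F_k]=\E[Z_k(Y);F_k],\qquad |Z_k(Y)|\ind_{F_k}\leq\big(2T\,[Y,Y]^k_T\big)^{1/2}.
\]
The seminorms $([Y,Y]^k_T)^{1/2}$ have expectation at most $C\|Y\|_{\mathcal H^1}$, by the inequalities of Khintchine and Davis. They are bounded in $L^2$ when $Y$ lies in the dense subspace $\mathcal H^2$. Hence they are uniformly integrable, and $\E[Z_k(Y);F_k]\to0$. But $\E[Z_k(W);F_k]\to t-s$.
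\end{proof}

When the information arrives at finitely many dates, a semimartingale structure does survive. To show this we use the following result \cite[Corollary 1.2]{HST}. \emph{There is a universal $c_0>0$ with this property: if $X$ is a centered random vector in a Euclidean space and $\Prob(|\ip Xu|\geq y)\leq2e^{-y^2/2}$ for all unit vectors $u$ and all $y>0$, then $c_0X$ has the law of a sum of three, possibly dependent, standard Gaussian vectors.}

\begin{theorem}\label{thm:finite}
Let $0=t_0<\dots<t_L=T$, and consider filtrations $\GG$ that are constant on each interval $[t_l,t_{l+1})$.
\begin{enumerate}
\item If \Aexp\ holds, then on an extension of the probability space
\[
W(t)=\int_0^t\alpha(s)\,ds+\sum_{i=1}^{3L}Y_i(t),
\]
where $\alpha\in\LL^0$ and each $Y_i$ is a continuous local martingale for a filtration containing $\GG$. In particular $W$ is a sum of $3L$ semimartingales above $\GG$.
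\item If $t_l=lT/L$, there is such a filtration, satisfying \Aexp, for which $W$ is not a sum of fewer than $L$ semimartingales above $\GG$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part i).} Fix $l$. Let $\mathcal C$ be the space of continuous paths on $[t_l,t_{l+1}]$ that start at zero, and let $P_\omega$ be a regular conditional law on $\mathcal C$ of $W-W(t_l)$ given $\G_{t_l}$. For a dyadic step function $f$ on this interval and $w\in\mathcal C$, write $w(f)=\int f\,dw$. With $v$ as in \Aexp, put
\[
K(\omega)=\sup_f\int e^{w(f)-v\|f\|^2/2}P_\omega(dw).
\]
By Fatou's lemma it suffices to take the supremum over the countably many $f$ with rational values. Selecting, for each $\omega$, the best of finitely many such $f$ defines an elementary process. By monotone convergence, $\E[K]\leq\Phi(v)<\infty$.

For almost every $\omega$ it follows that $P_\omega(|w(f)|\geq y)\leq2K(\omega)e^{-y^2/(2v)}$ when $\|f\|=1$. So the mean of $w(f)$ is a bounded linear functional $\ip{\alpha(\omega)}f$, where $\alpha$ is a $\G_{t_l}$-measurable element of $L^2[t_l,t_{l+1}]$. Moreover there is a finite $\chi>0$, a measurable function of $K$, such that
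\[
P_\omega\big(|w(f)-\ip{\alpha(\omega)}f|\geq\chi(\omega)y\big)\leq2e^{-y^2/2},\qquad\|f\|=1,\ y>0 .
\]
Put $\bar W=(c_0/\chi)\big(W-W(t_l)-\int_{t_l}^{\cdot}\alpha\,ds\big)$, and let $\bar P_\omega$ be its conditional law given $\G_{t_l}$.

Let $\mathcal M$ be the set of laws on $\mathcal C^3$ whose three marginals are the Wiener measure. It is weakly compact. Apply the quoted result to the normalized increments of $\bar W$ on a dyadic grid, and interpolate the three Gaussian vectors by Brownian bridges. This gives an element of $\mathcal M$ under which the sum of the three paths has, on that grid, the law prescribed by $\bar P_\omega$. Refining the grid and passing to a weak limit, we find an element of $\mathcal M$ whose image under summation is $\bar P_\omega$.

Summation is continuous on the compact metrizable space $\mathcal M$, so it has a Borel right inverse on its image. Hence we can choose this element as a $\G_{t_l}$-measurable function $\Pi_\omega$. On an extension of the space, sample $(Z_1,Z_2,Z_3)$ from $\Pi_\omega$ conditioned on the sum being $\bar W(\omega)$. Then $\bar W=Z_1+Z_2+Z_3$, and the conditional law of the triple given $\G_{t_l}$ is $\Pi_\omega$. So each $Z_i$ is a Wiener process independent of $\G_{t_l}$.

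Extend $Z_i$ by constants to $[0,T]$. As $\GG$ does not grow on $[t_l,t_{l+1})$, the process $Z_i$ is a martingale for the filtration generated by $\GG$ and $Z_i$. The process $(\chi/c_0)Z_i$ is a local martingale for the same filtration. Doing this for each $l$ gives the decomposition.

\medskip\noindent\textbf{Part ii).} Take $T=1$ and the one period filtration with $L_k=L$ for all $k$. It is constant on each $[l/L,(l+1)/L)$, and it satisfies \Aexp\ by Lemma \ref{lem:period}. Suppose that $W=Y_1+\dots+Y_{L-1}$. For each $Y_i$, discard a stage of round $k$ at which $|c_j(Y_i)|$ is largest. At least one of the $L$ stages remains. By Lemma \ref{lem:decode}, $\min_jc_j(W)\to0$ in probability. But $c_j(W)=\|\Delta_jW\|^2$ tends to $1/L$ on each of the $L$ intervals.
\end{proof}

We end with the limiting case $\epsilon=0$. Recall from \cite{DS} that $\pi=0$ is a \emph{weak local maximum} if, for every elementary $\beta$, the portfolio $y\beta$ does no better than $0$ for all sufficiently small $|y|$.

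\begin{theorem}\label{thm:rigid}
Let $\GG$ be arbitrary. In the Black--Scholes case with $\mu=0$, suppose that $\pi=0$ is a weak local maximum for $U(y)=y$. This holds in particular if $\Phi(1)\leq1$. Then $W$ is a Wiener process for the filtration generated by $\GG$ and $W$.
\end{theorem}

\begin{proof}
Fix $s$ and $F\in\G_s$. Let $f$ and $g$ be deterministic step functions supported by $[0,s]$ and $(s,T]$ respectively. Put $\beta_1=f+\ind_Fg$ and $\beta_2=f+\ind_{F^c}g$. The functions $\varphi_i(y)=\E[\ex_1(y\beta_i)]$ are entire, and
\[
\varphi_1(y)+\varphi_2(y)=\E[\ex_1(yf)]+\E[\ex_1(yf+yg)]=2 .
\]
By assumption both are at most one for small real $y$. So both are identically one. The identity $\varphi_1(1)=1$ reads
\[
\E\big[\ind_F\,\ex_1(f)\,(\ex_1(g)-1)\big]=0 .
\]
The variables $\ex_1(f)$ are total in $L^2(\sigma(W(u),u\leq s))$. Hence $\ex_1(g)$ has conditional expectation one given $\G_s$ and $(W(u))_{u\leq s}$. As $g$ is arbitrary, the increments of $W$ after $s$ are independent of this information.
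\end{proof}

\begin{remark}\label{rem:sharp}
Both parameters in Theorem \ref{thm:main} must be positive. If Part i) held with $\epsilon=0$, then $W$ would be a semimartingale above $\GG$ by Theorem \ref{thm:rigid}. If it held with $\delta=0$, then $W$ would be $\GG$-adapted with $\E[I(\beta)]=0$ for all elementary $\beta$, hence a $\GG$-martingale. In either case Part iv) would fail for $Y=W$.
\end{remark}

\end{document}
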